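# Uniqueness and Stability Thresholds for On-Grid Spherical Field Measurements Without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of an equiangular grid can be discarded at random when a band-limited spherical harmonic or Wigner $D$-function series is not sparse. There are two sharp thresholds. On the sphere, a random fraction $p$ of the Nyquist grid determines every field once $p>1/2$, but it amplifies noise exponentially in the band-limit until $p$ passes $\pi/4$. Beyond $\pi/4$, the amplification grows more slowly than any power of the band-limit. On the rotation group the thresholds are $1/3$ and $\pi/6$. When the sampling density varies with latitude, we give sharp criteria for both properties: uniqueness is governed by a majorization condition and stability by a pointwise one. We also locate the latitude at which stability is lost. The results hold at the exact Nyquist rate, for which we prove a multidimensional Turán inequality, and on denser grids.

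## I. Introduction

Loudspeaker directivity measurements, acoustic holography, and antenna near-field scans all estimate a band-limited series from samples. The series consists of spherical harmonics (SHs) for an ideal microphone and of Wigner $D$-functions on $\mathrm{SO}(3)$ for a general probe [1–3]. Positioning equipment favors the equiangular Nyquist grid, and visiting every point of that grid is slow.

Compressive sampling (CS) shortens the scan by assuming that the coefficients are sparse [4–6]. Valdez, Yuffa, and Wakin [1] proved a CS guarantee for random subsets of the Nyquist grid by passing to a Fourier series on a torus. In one of their examples, 306 positions replace the 496 measurements of the classical method.

That field, however, has only 256 coefficients. The Nyquist grid has about two points per coefficient on the sphere and three on $\mathrm{SO}(3)$, so part of the saving might have nothing to do with sparsity. This leads to the question studied here: *what fraction of the Nyquist grid, chosen at random, suffices for all band-limited fields?*

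### A. Contributions and Relation to Other Work

We answer this question for exact and for noisy data. Let $N$ be the number of coefficients. The usual guarantees for random sampling without sparsity need on the order of $N\ln N$ points [7, 8], which is more than the grid contains. Specially constructed sets do better. Frame subsampling finds $(1+\epsilon)N$ points with bounded $\ell_2$ stability constants [9], and suitable rings give uniqueness with exactly $N$ points [10, 11]. Neither approach describes a typical subset of the grid. The Fourier formulation in [1] does not describe one either, since its matrix has full column rank only when the whole grid is measured.

Our stability threshold is the local density of Landau [12], whose necessity on the sphere is due to Marzo [13]. Our instability proof is a quantitative version of that argument. Gaps are also a known obstacle to uniformly stable random sampling [14]. The main new results are the sufficiency statements: the criterion for uniqueness, and stability down to Landau's density on a grid with no oversampling.

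Several tools come from elsewhere.

- The uniqueness threshold is analogous to the erasure threshold of Reed–Muller codes [15], although the double transitivity used there is absent here. Reeves and Pfister [16] exploit nested codes of nearly equal rate, as we do with nearby band-limits.
- Our concentration estimate is a lower-tail form of the inequality of Alon et al. [17].
- Bounding a density by approximate interpolation follows Olevskii and Ulanovskii [18].
- Approximating spherical polynomials locally by Euclidean band-limited functions is standard [19, 20].
- Our Turán inequality is derived from the one-dimensional case [21]. Jaming [22] obtains the same exponent in a continuous uncertainty principle. The additional difficulty on the Nyquist grid is that the spectrum touches its aliased copies.

### B. Outline of Results

Let $V_L$ be the space of fields with band-limit $L=n_{\max}$. For a measurement set $\Omega$, define the noise amplification

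$$
\Lambda(\Omega)=\sup_{0\ne w\in V_L}\frac{\|w\|_\infty}{\max_{\Omega}|w|}.\tag{1}
$$

It is finite exactly when $\Omega$ determines every field. If each measurement has error at most $\epsilon$, any element of $V_L$ that fits the data within $\epsilon$ has uniform error at most $2\Lambda\epsilon$. No method can guarantee less than $\Lambda\epsilon$, because a scaled extremal field and its negative both fit zero data.

Keep each point of the Nyquist grid with a fixed probability $p$, giving $M$ measurements. As $L\to\infty$, the following holds with probability tending to one.

| Sphere ($d=2$) | $\mathrm{SO}(3)$ ($d=3$) | Limit of $M/N$ | $\Lambda(\Omega)$ |
|---|---|---|---|
| $p<1/2$ | $p<1/3$ | below $1$ | $\infty$ |
| $1/2<p<\pi/4$ | $1/3<p<\pi/6$ | between $1$ and $\pi/2$ | $\exp\Theta(L)$ |
| $\pi/4<p<1$ | $\pi/6<p<1$ | above $\pi/2$ | $\exp\Theta\big((\ln L)^{1/d}\big)$ |

We call the last regime stable, since there $\Lambda=L^{o(1)}$. The table is a special case of Theorem 6 and Corollary 11, which allow $p$ to depend on the polar angle. Theorem 10 shows where the instability occurs.

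### C. Structure of this Paper

Section II describes the measurement model and the preliminary tools. Section III proves the threshold theorems from four lemmas, whose proofs are in the Appendix. Section IV works out examples, and Section V concludes.

### D. Notation

We write $\mathrm i=\sqrt{-1}$ and $\mathbf T^d=(\mathbb R/2\pi\mathbb Z)^d$. The symbol $|S|$ denotes cardinality for finite sets and length for sets of polar angles. For sets of frequencies, $\operatorname{vol}$ is Lebesgue measure divided by $(2\pi)^d$. For a trigonometric polynomial $F$, $\|F\|_1$ is the $\ell_1$ norm of its coefficients. Positive constants $c,C$ may change between occurrences and never depend on $L$. "With high probability" means with probability tending to one as $L\to\infty$.

## II. Background

### A. Band-Limited Fields on the Equiangular Grid

Let $X$ be the sphere, with angles $(\beta,\gamma)$ and $d=2$, or $\mathrm{SO}(3)$, with angles $(\alpha,\beta,\gamma)$ and $d=3$. Distance is the great-circle distance or the rotation angle. The respective metrics are

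$$
d\beta^2+\sin^2\!\beta\,d\gamma^2,\qquad d\alpha^2+d\beta^2+d\gamma^2+2\cos\beta\,d\alpha\,d\gamma.\tag{2}
$$

The space $V_L$ is spanned by the $D_n^{\mu m}$ with $n\le L$, where $\mu=0$ on the sphere. Its dimension $N_L$ is $(L+1)^2$ or $(L+1)(2L+1)(2L+3)/3$.

Let $K\ge 2L+2$ be even, with $K/(2L)\to q\in[1,\infty)$. The grid $G$ consists of the points whose angles are multiples of $2\pi/K$. The Nyquist grid of [1] has $K=2L+2$ and $q=1$. For $1\le j<K/2$, the *ring* $R_j$ consists of the $K^{d-1}$ grid points with $\beta=\beta_j=2\pi j/K$. The other grid points are *polar*. There are two of them on the sphere and $2K$ on $\mathrm{SO}(3)$.

With $\omega_2=\pi$ and $\omega_3=4\pi/3$, we have

$$
N_L=(1+o(1))\frac{K^d}{2\pi}\,2\rho,\qquad \rho:=\frac{\omega_d}{(2q)^d}.\tag{3}
$$

We use three standard facts, which follow from the formulas in [23] and classical trigonometric inequalities.

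**(F1)** $V_L$ is the rotation-invariant space of polynomials of degree at most $L$ in the Cartesian coordinates, or in the matrix entries on $\mathrm{SO}(3)$. Hence $V_LV_{L'}\subset V_{L+L'}$ and $\cos\operatorname{dist}(x,\cdot)\in V_1$.

**(F2)** $V_L$ consists of the sums over $\mu,m$ of terms

$$
e^{-\mathrm i\mu\alpha-\mathrm im\gamma}\sin^{|\mu-m|}(\beta/2)\cos^{|\mu+m|}(\beta/2)\,P_{\mu m}(\cos\beta),
$$

where $P_{\mu m}$ is a polynomial of degree at most $L-\max(|\mu|,|m|)$.

**(F3)** Each $w\in V_L$ is a trigonometric polynomial of degree at most $L$ in each angle and along each unit-speed geodesic. The Lebesgue constant of trigonometric interpolation gives $\|w\|_\infty\le C(\ln K)^d\max_G|w|$. By Bernstein's inequality, $w$ has Lipschitz constant at most $L\|w\|_\infty$.

Let $\mathcal T_n$ be the Chebyshev polynomial and let $0<r<\pi$. By (F1),

$$
g_{x,r,l}(y)=\mathcal T_{2l}\!\left(\frac{\cos(\operatorname{dist}(x,y)/2)}{\cos(r/2)}\right)\tag{4}
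$$

belongs to $V_l$. Its modulus is at most one outside the ball of radius $r$ about $x$, and its value at $x$ is at least $e^{lr}/2$.

**Definition 1 (Random Sub-Grid).** Fix a continuous function $p:[0,\pi]\to(0,1)$. The set $\Omega$ contains all polar points, and it contains each point of $R_j$ independently with probability $p_j=p(\beta_j)$.

Remark 13 relates this model to the sampling scheme of [1].

### B. Analytic and Probabilistic Preliminaries

If $Q$ is the orthogonal projection onto a closed subspace of $\ell_2$, then every nonzero $g$ in that subspace satisfies

$$
Q(x,x)\ge |g(x)|^2/\|g\|_2^2.\tag{5}
$$

**Theorem 2 (Turán's Lemma [21]).** If $F$ is a trigonometric polynomial in one variable with at most $n$ terms, and $I$ is an interval of length $\sigma\le2\pi$, then $\|F\|_1\le(C/\sigma)^{n-1}\sup_I|F|$ for an absolute constant $C$.

**Definition 3 (Decreasing Event).** A family $\mathcal A$ of sets is decreasing if it contains every subset of each of its members.

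**Lemma 4 (Thinning; compare [17, Thm. 3]).** Let $\Omega$ and $\Omega'$ be random subsets of a finite set, with independent inclusion probabilities $p_x$ and $p_x-\delta\ge0$, respectively, where $\delta>0$. Let $\mathcal A$ be decreasing, with $\Pr(\Omega\in\mathcal A)\ge e^{-a}$. For $0<t<1$, with probability at least $1-t$ there is a set $S$ with $|S|\le a/(\delta t)$ and $\Omega'\setminus S\in\mathcal A$.

*Proof:* Let $\Delta$ be the least number of deletions needed to enter $\mathcal A$. It is increasing, with increments in $[0,1]$. For $u\in[0,1]$,

$$
1-p_x+p_xe^{-\delta u}\le e^{-p_x\delta u(1-\delta/2)}\le e^{-\delta(p_x-\delta)u}.
$$

Averaging over a coordinate keeps the other increments in $[0,1]$, so we can apply this inequality one coordinate at a time. This gives $e^{-a}\le\mathbb E e^{-\delta\Delta(\Omega)}\le e^{-\delta\mathbb E\Delta(\Omega')}$. Markov's inequality finishes the proof. ∎

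## III. Thresholds for On-Grid Spherical Field Measurements

We begin with uniqueness. Fix $n\le L$ and a set $\mathcal J$ of rings, and let $\Omega_{\mathcal J}$ be the part of $\Omega$ on those rings. For a point $x$ on one of them, let $\mathcal A_x$ be the event that some $g\in V_n$ satisfies

$$
|g(x)|>e^L\max_{\Omega_{\mathcal J}}|g|.
$$

By invariance under grid shifts in $\alpha$ and $\gamma$, $\Pr(\mathcal A_x)$ is constant on each ring. Call the ring *free* if this probability exceeds $K^{-d-1}$.

**Lemma 5 (Counting Free Rings).** Fix $0<\epsilon<\min p/3$ and put $k=\lceil(d+1)\epsilon^{-2}\ln K\rceil$. For large $L$, uniformly in $n$ and $\mathcal J$,

$$
K^{d-1}\sum_{j\text{ free}}(p_j-3\epsilon)\le N_{n+k}.\tag{6}
$$

*Proof:* See Appendix A.

**Theorem 6 (Uniqueness Threshold).** For measurable $Z\subset[0,\pi]$ with $|Z|<\pi/q$, consider the inequality

$$
\int_{[0,\pi]\setminus Z}p(\beta)\,d\beta>2\rho\left(1-\frac{q|Z|}{\pi}\right)^d.\tag{7}
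$$

(a) If the opposite strict inequality holds for some $Z$, then $\Lambda(\Omega)=\infty$ with high probability.

(b) If (7) holds for every $Z$, then $\Lambda(\Omega)\le e^{CL}$ with high probability.

*Proof:* Write $t_j=\cos\beta_j$ and $\Pi_J(t)=\prod_{j\in J}(t-t_j)$.

For (a), we may take $Z$ to be a finite union of intervals, by approximation. Let $J$ index the rings with $\beta_j\in Z$. The subspace $\Pi_J(\cos\beta)V_{L-|J|}$ of $V_L$ vanishes on these rings. By (3) and the law of large numbers, its dimension exceeds the number of remaining measurements with high probability. It therefore contains a nonzero field that vanishes on $\Omega$.

For (b), we determine the rings in batches and divide out each batch.

*Step 1: Division.* For any ring index $l$ and any $J\not\ni l$,

$$
2^{-K}\le|\Pi_J(t_l)|\le2^K.\tag{8}
$$

Indeed, the product over all rings is $2^{1-K/2}\sin(K\beta/2)/\sin\beta$ at $t=\cos\beta$. Its derivative in $t$ at $t_l$ has modulus at least $2^{1-K/2}$. Each of the fewer than $K/2$ factors has modulus at most $2$, which gives (8).

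Suppose $|J|\le L$ and $\sin\beta_j\ge\epsilon$ for all $j\in J$. Dividing each polynomial in (F2) by $\Pi_J$ with remainder gives

$$
w=w_J+\Pi_J(\cos\beta)\,g,\qquad g\in V_{L-|J|},\qquad \|w_J\|_\infty\le e^{CL}\max_{j\in J}\max_{R_j}|w|.\tag{9}
$$

To obtain the bound, take a discrete Fourier transform on $R_j$. It shows that $|P_{\mu m}(t_j)|\le(2/\epsilon)^{2L}\max_{R_j}|w|$. The remainder is the Lagrange interpolant of these values, and its basis polynomials are bounded by $4^K$ on $[-1,1]$ by (8).

*Step 2: Choosing the batches.* Put $\tau=\min p/4$. For fixed $|Z|$, the left side of (7) attains its minimum when $Z$ lies where $p$ is largest. This minimum is continuous in $|Z|$. Hence (7) holds with a uniform margin for $q|Z|/\pi\le1-\tau/2$. Taking $Z=\bigcup_{j\in J}[\beta_{j-1},\beta_j]$, we find $\delta>0$ such that, for large $L$,

$$
K^{d-1}\sum_{j\notin J}p_j\ge N_{L-|J|}+\delta K^d\qquad\text{whenever }|J|\le(1-\tau)L.\tag{10}
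$$

Fix $\epsilon<\min(\delta/5,\min p/3)$. Given such a $J$, apply Lemma 5 with $n=L-|J|$ and $\mathcal J=\{j\notin J:\sin\beta_j\ge\epsilon\}$. At most $\epsilon K/2$ rings have $\sin\beta_j<\epsilon$, and $N_{n+k}-N_n=o(K^d)$. Comparing (6) with (10), at least $(\delta-2\epsilon-o(1))K\ge\delta K/2$ rings of $\mathcal J$ are not free. Add $\min(\lceil\delta K/2\rceil,L-|J|)$ of them to $J$.

Starting from $J=\emptyset$, a bounded number of batches gives $L-|J|<\tau L$. The batches do not depend on the realization of $\Omega$. By a union bound, with probability $1-O(1/K)$ none of the events $\mathcal A_x$ for the added rings occurs.

*Step 3: Bounding the field.* Work on this event, and let $|w|\le1$ on $\Omega$. Suppose $|w|\le e^{CL}$ on the rings in the current $J$. By (8) and (9), $|g|\le e^{CL}$ on $\Omega_{\mathcal J}$. Since the events $\mathcal A_x$ fail, a bound of the same form holds for $g$, and then for $w$, on the next batch. By induction it holds on the final $J$.

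For the final $J$, $g$ has degree $n<\tau L$. By Chernoff's inequality, with high probability every non-polar grid circle in the variable $\gamma$ has at least $K\min p/2\ge2n+1$ measurements. On a circle outside $J$, (8) and (9) bound $g$ by $e^{CL}$ at these points.

Lagrange polynomials on distinct $K$th roots of unity are bounded by $4^K$ on the unit circle, since the distances from one root to all the others have product $K$. Thus $g$, and hence $w$, is bounded by $e^{CL}$ on every remaining ring. The polar points are measured, so (F3) completes the proof. ∎

We turn to stability, which reduces to a problem on the lattice $\mathbb Z^d$. Call $E$ *admissible* if it is a linear image of the closed unit ball of $\mathbb R^d$ and lies in $[-\pi,\pi]^d$. It may touch every face of this cube. Let $E^r$ be the image of $E+[-r,r]^d$ in $\mathbf T^d$. Let $\mathcal B(E)$ be the set of continuous functions on $\mathbb R^d$ that are bounded by one and have Fourier transform supported in $E$. Finally, put $W_T=\mathbb Z^d\cap[-T^{10},T^{10}]^d$.

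**Lemma 7 (Turán Inequality at the Nyquist Rate).** Let $E$ be admissible, let $F$ be a trigonometric polynomial on $\mathbf T^d$ with at most $k$ terms, and let $r\le1/(36k^2)$. Then, for an absolute constant $C$,

$$
\|F\|_1\le\exp(Ck^{1/d})\sup_{\mathbf T^d\setminus E^r}|F|.
$$

*Proof:* See Appendix B.

**Lemma 8 (Random Sampling on the Lattice).** For each $\epsilon>0$ there is $C_*\ge1$ with the following property. Let $E$ be admissible, let $T\ge C_*$ be an integer, and keep each site of $\mathbb Z^d$ independently with probability $p\ge\operatorname{vol}E+\epsilon$. With probability at least $1-e^{-T^d}$, every $\phi\in\mathcal B(E)$ with $|\phi|\le e^{-C_*T}$ at the kept sites of $W_T$ satisfies $|\phi(0)|<e^{-T}$.

*Proof:* See Appendix C.

**Lemma 9 (Local Model).** For each vector of angles $\vartheta$, there is an admissible $E$ with $\operatorname{vol}E=\omega_d(L/K)^d|\sin\beta|$ and the following property. For each $w\in V_L$ with $\|w\|_\infty\le1$, some $\phi\in\mathcal B(E)$ satisfies

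$$
|\phi(z)-w(\vartheta+2\pi z/K)|\le C|z|^2/L\qquad(z\in\mathbb R^d).
$$

*Proof:* See Appendix D.

**Theorem 10 (Critical Latitude).**

(a) Let $I\subset[0,\pi]$ be compact, with $p(\beta)>\rho\sin\beta$ on $I$. There are $c,C$ such that, with high probability, every $w\in V_L$ with $\|w\|_\infty\le1$ and $\max_\Omega|w|\le\exp(-C(\ln L)^{1/d})$ satisfies

$$
|w(x)|\le\Big(\max_\Omega|w|+1/L\Big)^c\tag{11}
$$

at all grid points $x$ with polar angle in $I$.

(b) Let $p(\beta)<\rho\sin\beta$ at a point $x\in X$, and let $U$ be a sufficiently small fixed ball about $x$. With high probability, some $w\in V_L$ with $\|w\|_\infty=1$ vanishes on $\Omega\cap U$ and satisfies $|w|\le e^{-cL}$ outside $U$.

*Proof:* For (a), put $T_0=\lceil(2d\ln K)^{1/d}\rceil$ and consider integers $T_0\le T\le\ln L$. Let $\vartheta$ be grid angles for $x$, and pull $\Omega$ back to $W_T$ by $z\mapsto\vartheta+2\pi z/K$.

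The two torus representatives of a non-polar point differ by $\pi$ in $\gamma$. Hence, for large $L$, distinct non-polar sites of $W_T$ represent distinct points of $X$. Polar sites are always kept. The pulled-back set therefore stochastically dominates an independent sample of density $p(\beta)-o(1)$. This exceeds the volume in Lemma 9 by a fixed $\epsilon>0$.

Lemma 8 now applies to all these $x$ and $T$ at once, except with probability at most $K^d\sum_{T\ge T_0}e^{-T^d}=O(K^{-d})$.

Given $w$, set $\zeta=\max_\Omega|w|+1/L$ and $T=\lfloor\ln(1/\zeta)/(2C_*)\rfloor$. If the constant in the hypothesis is large enough, then $T_0\le T\le\ln L$. At the kept sites of $W_T$, the function from Lemma 9 satisfies $|\phi|\le CT^{20}\zeta\le e^{-C_*T}$. Thus $|w(x)|=|\phi(0)|<e^{-T}\le\zeta^{1/(4C_*)}$.

For (b), let $\nu$ be the invariant probability measure on $X$. By (3) and the law of large numbers,

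$$
N_L\nu(U)\sim\Big(\frac K{2\pi}\Big)^d\int_U\rho\sin\beta\,d\vartheta,\qquad |\Omega\cap U|\sim\Big(\frac K{2\pi}\Big)^d\int_Up(\beta)\,d\vartheta.
$$

We can therefore fix a slightly smaller concentric ball $U'$ and $\epsilon>0$ such that $n=\lfloor(1-\epsilon)L\rfloor$ satisfies $|\Omega\cap U|<N_n\nu(U')-1$ with high probability.

By rotation invariance, the reproducing kernel of $V_n$ equals $N_n$ on the diagonal. So the form $\int_{U'}|f|^2d\nu$ on $V_n$ has eigenvalues in $[0,1]$ with sum $N_n\nu(U')$. At least $N_n\nu(U')-1$ of them are at least $1/N_n$. The span of their eigenvectors contains an $f$ with $\|f\|_2=1$ that vanishes on $\Omega\cap U$. It satisfies $\sup_{U'}|f|\ge N_n^{-1/2}$ and $\|f\|_\infty\le N_n^{1/2}$.

Let $r$ be the radius of $U$. The function $g_{x,r,L-n}$ in (4) is bounded by one outside $U$ and exceeds $e^{cL}$ on $U'$. Normalizing $fg_{x,r,L-n}$ gives the required field. ∎

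**Corollary 11 (Stability Threshold).** If $p(\beta)<\rho\sin\beta$ for some $\beta$, then $\Lambda(\Omega)\ge e^{cL}$ with high probability. If $p(\beta)>\rho\sin\beta$ for all $\beta$, then with high probability

$$
c(\ln L)^{1/d}\le\ln\Lambda(\Omega)\le C(\ln L)^{1/d}.
$$

*Proof:* The first claim is Theorem 10(b). For the upper bound, take $I=[0,\pi]$ in Theorem 10(a). A field of norm one satisfying its hypothesis would be at most $\exp(-c(\ln L)^{1/d})$ on all of $G$, contradicting (F3).

For the lower bound, take $\lceil\sqrt L\rceil$ disjoint balls of radius $r=a(\ln L)^{1/d}/L$ centered on $\beta=\pi/2$. Each contains at most $Ca^d\ln L$ grid points. For small $a$, each misses $\Omega$ with probability at least $L^{-1/4}$, independently of the others. With high probability one of them does, and (4) then gives $\Lambda\ge e^{Lr}/2$. ∎

**Remark 12.** For constant $p$, condition (7) for all $Z$ is equivalent to the case $Z=\emptyset$, because $(1-qb)^d\le1-b$ for $0\le b\le1/q$. The two thresholds are therefore $2\rho/\pi$ and $\rho$. Setting $q=1$ gives the table in Section I B. Since $M\sim pK^d/2$, the thresholds are $M\sim N$ and $M\sim\pi N/2$ for every grid density $q$.

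**Remark 13.** The scheme in [1] selects a uniformly random set of $M'$ points from the $K^d$ points of the torus grid. Suppose $M'/K^d\to t\in(0,1)$. This set can be coupled to lie, with high probability, between independent samples of densities $t-\epsilon$ and $t+\epsilon$. A non-polar point has two representatives. A polar point has $K$, so all polar points are selected with high probability. Since $\Lambda$ is monotone in $\Omega$, the table applies to that scheme with $p=1-(1-t)^2$.

## IV. Examples

### A. Uniform Sampling of the Nyquist Grid

On the sphere, Remark 13 puts the thresholds at fractions $1-1/\sqrt2\approx0.293$ and $1-\sqrt{1-\pi/4}\approx0.537$ of the torus grid. The loudspeaker example in [1] selects 400 of 1024 points, a fraction of $0.39$. At this fraction and large band-limit, sparsity is unnecessary for uniqueness, but some prior information is necessary for stability.

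For $p<\pi/4$, Theorem 10 places the instability in the belt $\sin\beta>4p/\pi$. For $p=0.63$, the belt extends about $37^\circ$ to either side of the equator. In any fixed closed cap outside the belt, noiseless data determine the missing grid values of a bounded field to within $O(L^{-c})$. This last statement also holds for $p<1/2$, where the field as a whole is not determined.

### B. Latitude-Dependent Sampling

Take $p(\beta)=\rho(\sin\beta+\epsilon)$ with $0<\epsilon<1/4$. Corollary 11 gives stability with $M\sim(1+\pi\epsilon/2)N$. Thus almost half of the Nyquist grid on the sphere, and almost two thirds on $\mathrm{SO}(3)$, can be discarded by independent coin tosses.

Condition (7) says that after the $i$ fullest rings are removed, more than $N_{L-i}$ measurements remain, to leading order. The ring sizes $1,3,\dots,2L+1$ used in [10, 11] meet this count with equality for every $i$. They therefore describe the boundary of the uniqueness region for random sampling on the sphere.

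The total count alone is not enough. Let $p$ approximate $1$ on a set $Z$ of length $0.8\pi$ and $0.05$ elsewhere. On the spherical Nyquist grid this gives $M\approx1.62N$. The two sides of (7) are about $0.01\pi$ and $0.02\pi$, so uniqueness fails.

### C. Increasing the Grid Density

The experiments in [1] show CS recovery degrading when the grid is refined at a fixed measurement number, and the authors suggest larger gaps as a cause. Without sparsity, the corresponding effect follows from our results.

On the sphere, $M\sim2N$ measurements fill the Nyquist grid, and (F3) gives $\Lambda\le C\ln^2L$. The same number drawn uniformly from a grid with $q>1$ gives $\Lambda=\exp\Theta(\sqrt{\ln L})$, which exceeds every power of $\ln L$. The proof of Corollary 11 shows that a single gap accounts for this loss, up to the constant in the exponent.

## V. Conclusion

A uniformly random part of the equiangular grid determines all band-limited fields once its size exceeds the number of coefficients by any fixed proportion. Stability takes $\pi/2$ times as many measurements. Sparsity thus plays two separate roles in on-grid CS: it supplies uniqueness below the first threshold, and only stability between the two. A sampling density nearly proportional to $\sin\beta$ brings the two thresholds together.

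These results are asymptotic, and we have not estimated the constants at practical band-limits. We also leave open the behavior exactly at the thresholds and the exact exponential rate between them.

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 5

Sample $\Omega'$ from the rings in $\mathcal J$ with probabilities $p_j-\epsilon$. Let $Q$ be the orthogonal projection of $\ell_2(\Omega')$ onto the restrictions of $V_{n+k}$, so that $\operatorname{tr}Q\le N_{n+k}$.

Let $x$ lie on a free ring $R_j$. The event $\mathcal A_x$ is decreasing. By Lemma 4, with probability at least $p_j-2\epsilon$ we have both $x\in\Omega'$ and $\Omega'\setminus S\in\mathcal A_x$ for some $S\subset\Omega'$ with $|S|\le k$. Take a corresponding $g\in V_n$ and set

$$
\tilde g=g\prod_{y\in S\setminus\{x\}}\big(1-\cos\operatorname{dist}(y,\cdot)\big)\in V_{n+k}.
$$

Each factor lies in $[0,2]$ and vanishes at its point $y$. It is at least $cK^{-4}$ at $x$, since distinct non-polar grid points are at distance at least $cK^{-2}$. Consequently,

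$$
|\tilde g|\le(CK^4)^ke^{-L}|\tilde g(x)|\quad\text{on }\Omega'\setminus\{x\}.
$$

As $k=O(\ln L)$, (5) gives $Q(x,x)\ge1-\epsilon$ for large $L$. The expected contribution of $x$ to $\operatorname{tr}Q$ is thus at least $p_j-3\epsilon$. Summing over $x$ proves (6). ∎

### B. Proof of Lemma 7

Put $e=d-1\in\{1,2\}$.

*Step 1: Filling in a small cube.* Let $H$ be a trigonometric polynomial on $\mathbf T^e$ with at most $P$ terms. Suppose $|H|\le s$ outside an axis-parallel cube $B$ of side $\pi/b$, where $b$ is a positive integer. We claim that

$$
\sup|H|\le2b^e\,C^{P^{1/e}/b}\,s.\tag{12}
$$

By translation, assume $B$ is centered at zero.

First let $b=1$. For $e=1$, apply Theorem 2. For $e=2$, write $H=\sum_j\exp(\mathrm ij\xi_1)H_j(\xi_2)$. When $\pi/2<|\xi_2|\le\pi$, integration in $\xi_1$ gives $|H_j(\xi_2)|\le s$. Each row $H_j$ with at most $\sqrt P$ terms therefore has $\|H_j\|_1\le C^{\sqrt P}s$. Subtract these rows. At most $\sqrt P$ rows remain, so every remaining column has at most $\sqrt P$ terms. Repeating the argument for columns gives $\|H\|_1\le C^{\sqrt P}s$ with a larger $C$.

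For general $b$, choose a residue class $a$ modulo $b\mathbb Z^e$ that contains at most $P/b^e$ of the frequencies. The part of $H$ in that class is

$$
b^{-e}\sum_{l\in(\mathbb Z/b\mathbb Z)^e}\exp(-2\pi\mathrm i\,a\cdot l/b)\,H(\xi+2\pi l/b)=\exp(\mathrm ia\cdot\xi)\,\tilde H(b\xi).
$$

If $b\xi\notin[-\pi/2,\pi/2]^e$ modulo $2\pi$, every translate in the sum lies outside $B$, so $|\tilde H(b\xi)|\le s$. The case $b=1$ gives $\sup|\tilde H|\le C^{P^{1/e}/b}s$. For $\xi\in B$, all translates with $l\ne0$ lie outside $B$. Solving for $H(\xi)$ proves (12).

*Step 2: Slices near a face are small.* Let $b\le k$ and $\sigma=1/(9b^2)$, so that $r\le\sigma/4$. Fix a coordinate $i$ and a value $\xi_i\in[\pi-\sigma,\pi-\sigma/2]$. Any point of $E^r$ with this coordinate comes from a point of $E$ whose $i$th coordinate is at least $\pi-2\sigma$. The opposite face contributes nothing, because $\xi_i-2\pi<-\pi-r$.

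Write $E=\{Av:|v|\le1\}$, where the rows $a_j$ of $A$ have length at most $\pi$. If $a_i\cdot v\ge\pi-2\sigma$, then $\big|v-a_i/|a_i|\big|^2\le4\sigma/\pi$. The slice of $E^r$ therefore lies in a cube of side $4\sqrt{\pi\sigma}+2r\le\pi/b$.

*Step 3: Removing short lines.* Let $F'$ consist of $k'\ge1$ terms of $F$, and suppose $|F'|\le s$ outside $E^r$. Project its frequencies along each coordinate axis. Let $P$ be the size of the largest projection, attained along axis $i$. The Loomis–Whitney inequality gives $k'\le P^{d/e}$.

Group the terms along the $P$ lines parallel to that axis:

$$
F'(\xi)=\sum_{z'}\exp(\mathrm iz'\cdot\xi')\,F_{z'}(\xi_i).
$$

By Steps 1 and 2, each $|F_{z'}|$ is bounded by the right side of (12) on an interval of length $\sigma/2$. At least half of the lines have at most $n=2k'/P$ terms. Apply Theorem 2 to these lines and remove them. Define $s'$ as $s$ plus the $\ell_1$ norm of the removed coefficients. The remaining polynomial is bounded by $s'$ outside $E^r$, and

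$$
s'\le s\exp\!\big(C[\,n\ln(2b)+P^{1/e}/b+\ln(2k)\,]\big).
$$

Put $u=P/k^{e/d}$ and choose $b=\lceil u^2\rceil$, which is at most $k$. We have $P^{1/e}=u^{1/e}k^{1/d}$ and $n\le2k^{1/d}\min(u^{-1},u^{1/e})$. Treating $u\le1$ and $u>1$ separately gives

$$
s'\le s\exp\!\big(Ck^{1/d}\min(u,u^{-1})^{1/2}+C\ln(2k)\big).\tag{13}
$$

Start with $F'=F$ and repeat until no terms remain. Each step at least halves a largest projection, and no projection grows. Hence $P$ lies in any given dyadic interval for at most $d$ steps. The exponents in (13) sum to at most $Ck^{1/d}+C\ln^2(2k)\le Ck^{1/d}$. The final value of $s$ is at least $\|F\|_1$, which proves the lemma. ∎

### C. Proof of Lemma 8

Let $\mathcal H(\Sigma)$ be the space of sequences in $\ell_2(\mathbb Z^d)$ with spectrum in $\Sigma\subset\mathbf T^d$. Put $\delta=\epsilon/6$. Admissible sets are convex and lie in a fixed cube, so there is $h\in(0,1)$, depending only on $\epsilon$, with $\operatorname{vol}E^{3h}\le\operatorname{vol}E+\delta$. Throughout, $T$ is large in terms of $\epsilon$, and $W=W_T$.

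The failure event $\mathcal A$ is decreasing and depends only on the sites of $W$. Suppose that $\Pr(\mathcal A)>e^{-T^d}$. We will show that a slightly thinner sample admits approximate interpolation at nearly all of its sites, which its density forbids.

*Step 1: A function cannot hide on few sites.* Let $\operatorname{sinc}t=(\sin t)/t$ and

$$
\chi(z)=\prod_{i=1}^d\operatorname{sinc}(z_i/T^9)^{T^2}.
$$

Then $\chi(0)=1$, $|\chi|\le1$, and the spectrum of $\chi$ lies in $[-r,r]^d$ with $r=T^{-7}$. The bound $|\operatorname{sinc}t|\le1/|t|$ gives $\sum_{z\notin W}|\chi(z)|\le e^{-T^2}$.

Let $\phi\in\mathcal B(E)$ have $|\phi(0)|\ge e^{-T}$, and let $u$ be the restriction of $\phi\chi$ to $\mathbb Z^d$. By Poisson summation, the Fourier series with coefficients $u$ vanishes outside $E^r$. For any fixed $a$ and any $S^*$ with $|S^*|\le aT^d$, we claim that

$$
|u(y)|\ge2e^{-C_1T}\quad\text{for some }y\in W\setminus S^*,\tag{14}
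$$

where $C_1$ depends only on $a$.

If $0\notin S^*$, take $y=0$. Otherwise, apply Lemma 7 to the part of the Fourier series indexed by $S^*$. This is allowed because $T^{-7}\le1/(36|S^*|^2)$ for large $T$. It gives

$$
e^{-T}\le\sum_{z\in S^*}|u(z)|\le e^{Ca^{1/d}T}\sum_{z\notin S^*}|u(z)|.
$$

The tail bound and $|W|=O(T^{30})$ now give (14).

*Step 2: First thinning.* Let $\Omega_1$ have density $p-\delta$. By Lemma 4, with probability at least $1/2$ there is $S$ with $|S|\le2T^d/\delta$ and $\Omega_1\setminus S\in\mathcal A$. Choose a corresponding $\phi$, and form $u$ as above.

Let $\kappa_y$ be the reproducing kernel of $\mathcal H([-h,h]^d)$ at $y$, so that $\|\kappa_y\|_2^2=v:=(h/\pi)^d$. Let $Q_S$ project onto the span of $\{\kappa_z:z\in S\}$. Since $\sum_y\|Q_S\kappa_y\|_2^2=\operatorname{tr}Q_S\le|S|$, the set

$$
S^*=\{y:\|Q_S\kappa_y\|_2^2>v/2\}
$$

has at most $4T^d/(\delta v)$ elements. Choose $y$ by (14) and set $g=(\kappa_y-Q_S\kappa_y)/v$. Then $g$ vanishes on $S$, $g(y)\ge1/2$, and $|g|\le1$ everywhere.

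The product $\psi=ug$ lies in $\mathcal H(E^{2h})$. If $C_*\ge C_1+2$, then

$$
\|\psi\|_{\ell_2(\Omega_1)}\le|W|e^{-C_*T}+e^{-T^2}<e^{-T}|\psi(y)|.
$$

Let $\mathcal A'_y$ be the event that some $\psi\in\mathcal H(E^{2h})$ has $\ell_2$ norm less than $e^{-T}|\psi(y)|$ on the sample. By translation invariance and a union bound over $y\in W$,

$$
\Pr(\Omega_1\in\mathcal A'_0)\ge1/(2|W|).
$$

*Step 3: Second thinning.* Consider the event that $\mathcal A'_0$ holds even after all sites outside $[-n,n]^d$ are added to the sample. It is decreasing and depends on finitely many sites. These events increase to $\mathcal A'_0$ as $n\to\infty$, because the defining inequality is strict and $\psi\in\ell_2$. One of them has probability at least $1/(4|W|)$, and we apply Lemma 4 to it.

Let $\Omega_2$ have density $p-2\delta$, and put $k=\lceil\delta^{-2}\ln(4|W|)\rceil=O(\ln T)$. With probability at least $p-3\delta$, we have both $0\in\Omega_2$ and $\Omega_2\setminus S\in\mathcal A'_0$ for some $S$ with $|S|\le k$. Take a corresponding $\psi$ and put $t=h/k$. For each $z\in S\setminus\{0\}$, choose $i$ with $z_i\ne0$ and multiply $\psi$ by

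$$
x\longmapsto\frac{e^{\mathrm itx_i/z_i}-e^{\mathrm it}}{1-e^{\mathrm it}}.
$$

This factor equals one at $0$, vanishes at $z$, is bounded by $\pi/t$, and has spectrum in $[-t,t]^d$. The product $\tilde\psi$ lies in $\mathcal H(E^{3h})$, and for large $T$,

$$
\|\tilde\psi\|_{\ell_2(\Omega_2\setminus\{0\})}\le(\pi k/h)^ke^{-T}|\tilde\psi(0)|\le\sqrt\delta\,|\tilde\psi(0)|.
$$

Let $Q$ project $\ell_2(\mathbb Z^d)$ onto the closure of $1_{\Omega_2}\mathcal H(E^{3h})$. By (5),

$$
\mathbb E\,Q(0,0)\ge(p-3\delta)(1-\delta)\ge p-4\delta.\tag{15}
$$

*Step 4: Counting dimensions.* We use the standard mass-transport argument. Let $P$ project onto $\mathcal H(E^{3h})$, and let $U$ be the partial isometry in the polar decomposition of $1_{\Omega_2}P$. Then $UU^H=Q$ and $U^HU\le P$.

The operator $U$ is the strong limit of $1_{\Omega_2}P(P1_{\Omega_2}P+s)^{-1/2}$ as $s\downarrow0$. It is therefore a measurable function of $\Omega_2$, and translating $\Omega_2$ translates its kernel. Hence

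$$
\mathbb E\,Q(0,0)=\sum_y\mathbb E|U(0,y)|^2=\sum_y\mathbb E|U(-y,0)|^2\le P(0,0)=\operatorname{vol}E^{3h}\le p-5\delta.
$$

This contradicts (15). ∎

### D. Proof of Lemma 9

Let $x$ be the point with angles $\vartheta$, and let $A:\mathbb R^d\to T_xX$ be the differential of the angle parametrization there. Define

$$
\phi(z)=w\big(\exp_x(2\pi Az/K)\big),
$$

where $\exp_x$ is the Riemannian exponential map. Then $|\phi|\le1$ on $\mathbb R^d$.

The point $\exp_xv$ is obtained from $x$ by a rotation whose rotation vector depends linearly and isometrically on $v$. A rotation with vector $a$ acts on $V_L$ as $e^{\mathrm ia\cdot\mathbf J}$, where $\mathbf J$ is the angular momentum operator and $a\cdot\mathbf J$ is Hermitian with norm $L|a|$. For complex $a$, the exponential has norm at most $e^{L|\operatorname{Im}a|}$.

Thus $\phi$ extends to an entire function bounded by a constant times $\exp(2\pi L|A\operatorname{Im}z|/K)$. By the Paley–Wiener–Schwartz theorem, its spectrum lies in

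$$
E=\{(2\pi L/K)A^Tv:|v|\le1\}.
$$

The matrix $A^TA$ is the metric tensor in (2). Its diagonal entries are at most one, so $E$ is admissible. Its determinant is $\sin^2\beta$, which gives the stated volume.

Finally, the point with angles $\vartheta+t$ and the point $\exp_x(At)$ agree to first order at $t=0$. By smoothness and compactness, their distance is at most $C|t|^2$, uniformly in $\vartheta$. Taking $t=2\pi z/K$ and using the Lipschitz bound in (F3) gives the error estimate. ∎
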